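\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matC}{\mathbf{C}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\matS}{\mathbf{S}}
\newcommand{\matZ}{\mathbf{Z}}
\newcommand{\matLambda}{\boldsymbol{\Lambda}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecc}{\mathbf{c}}
\newcommand{\vecp}{\mathbf{p}}
\newcommand{\vecq}{\mathbf{q}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecy}{\mathbf{y}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
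\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\classNP}{\textsf{NP}}
\newcommand{\classFPT}{\textsf{FPT}}
\newcommand{\classW}{\textsf{W[1]}}

\title{On the Approximability of Persuading Agents\\ in Opinion Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian persuasion in the Friedkin-Johnsen (FJ) model, where a sender uses a public signal to steer the equilibrium opinions of $n$ agents into desired ranges. Hoefer, Koglin and Tel gave an optimal polynomial-time algorithm for preconceptions of constant rank and an $n$-approximation for subadditive objectives. They also showed that an $n^{1-\varepsilon}$-approximation is \classNP-hard. We strengthen both the algorithms and the lower bound.

On the positive side, we obtain ratios that depend on the rank $d$ instead of $n$, provided that the ranges are not narrow. For every constant $t$, a single polynomial-size LP yields a $\lceil (d+1)/t\rceil$-approximation for monotone subadditive objectives with one-sided ranges. If two-sided ranges of width at least $w$ are also present, the ratio is $1+\lfloor d/t\rfloor\lceil 1/w\rceil$. For arbitrary ranges, the same LP gives ratio $\lceil n/t\rceil$, and it is optimal for every monotone objective when $t>d$.

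On the negative side, we close the remaining gap for arbitrary ranges. Unless $\classFPT=\classW$, the expected number of agents in their ranges cannot be approximated within any computable factor $o(n)$, or within any computable function of $d$, even in fixed-parameter time. Unless \classNP{} has quasi-polynomial algorithms, no polynomial-time algorithm achieves ratio $n/2^{(\log n)^{\varepsilon}}$, for any constant $\varepsilon>0$. The hard instances give each agent many ranges, each consisting of a single point.
\end{abstract}

\section{Introduction}

People form opinions by combining what they know with what their peers say. The Friedkin-Johnsen (FJ) model~\cite{FJ90} describes the second effect, and Bayesian persuasion~\cite{KG11} describes how an informed party can exploit the first. Hoefer, Koglin and Tel~\cite{HKT25} combined the two. In their \emph{FJ signaling games}, a sender commits to a public signal about an unknown state of the world. The agents update their preconceptions, and the FJ dynamics lead to an equilibrium. The sender is rewarded when equilibrium opinions fall into given ranges.

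For instance, suppose a city promotes a new transit pass. A resident buys the pass once her opinion of it exceeds a personal threshold. There may be millions of residents and many possible states, while all opinions are driven by a few dozen factors, such as delays, prices and the coverage of each district. The matrix of preconceptions then has moderate rank $d$. How many passes can the city sell with an efficiently computable signal?

Three results in~\cite{HKT25} address this question. An optimal scheme can be computed in time $L^{O(d)}$, where $L$ is the input size (Theorem~2 there). Subadditive objectives admit an $n$-approximation, where $n$ is the number of agents (Theorem~4). Finally, an $n^{1-\varepsilon}$-approximation is \classNP-hard (Theorem~5). In the example, the first algorithm is too slow and the guarantee of the second is very weak. It is natural to ask whether the ratio can be bounded in terms of the rank, and whether any ratio $o(n)$ is possible in general. We answer both questions.

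\paragraph{Contribution and Outline.}
Section~\ref{sec:model} recalls the model. In Section~\ref{sec:sparse}, we analyze the best scheme in which every signal leaves at most $4t$ states possible. It can be computed in time $L^{O(t)}$. For subadditive objectives it is a $\lceil (d+1)/t\rceil$-approximation when all ranges are one-sided, as in the example above and in voter persuasion. If all two-sided ranges have width at least $w$, the ratio is $1+\lfloor d/t\rfloor\lceil 1/w\rceil$ (Theorem~\ref{thm:sparse}). The rank may be arbitrarily large, and the ranges are not relaxed. With $m$ states we have $d\le m$, so for one-sided ranges we also obtain an $(m+1)$-approximation, regardless of the number of agents. For arbitrary ranges, the same scheme recovers the constant-rank theorem of~\cite{HKT25} (for $t=d+1$) and their $n$-approximation (for $t=1$).

In Section~\ref{sec:general}, we show that arbitrary ranges behave very differently. We give a reduction from \textsc{Clique} in which the number of agents is a free parameter (Theorem~\ref{thm:gap}). Given a graph, a clique size $\kappa$ and \emph{any} $n\ge 2$, it builds a game with $n$ agents and rank $O(\kappa^2)$, in time polynomial in the size of the graph, $\kappa$ and $n$. If there is a clique of size $\kappa$, the sender can put at least $n-1$ agents into their ranges in expectation. Otherwise, no signal puts more than $O(\kappa^4)$ agents there. Three choices of $n$ give three improvements of the $n^{1-\varepsilon}$ bound (Corollary~\ref{cor:hard}):
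\begin{itemize}
\item Unless $\classFPT=\classW$, there is no approximation with a computable ratio $o(n)$, even in fixed-parameter time with parameters $n$ and $d$.
\item Unless \classNP{} has quasi-polynomial algorithms, there is no polynomial-time $n/2^{(\log n)^\varepsilon}$-approximation, for any constant $\varepsilon>0$.
\item It is \classNP-hard to distinguish optimal value at least $n-1$ from optimal value below $n^{\varepsilon}$.
\end{itemize}
Ratio $\lceil n/t\rceil$ is achievable for every constant $t$, so the first bound cannot be improved. It also shows that the exponent in the constant-rank theorem has to grow with $d$, even if we only ask for an $o(n)$-approximation. The reduction is deterministic and does not use the PCP theorem. It uses many single-point ranges per agent. Section~\ref{sec:extensions} explains why the first bound needs many ranges, and it extends the algorithm to games in which a few agents have narrow ranges.

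\paragraph{Related Work.}
The closest work is~\cite{HKT25}, and we are not aware of earlier improvements of its bounds for range-based objectives. Without a network and with one threshold per agent, the model becomes public persuasion of voters~\cite{AC16}. Dughmi and Xu~\cite{DX17} ruled out constant-factor approximations for the expected number of votes. Castiglioni, Celli and Gatti~\cite{CCG20} ruled out every approximation for the probability of winning an election, an objective that is not subadditive. Xu~\cite{Xu20} used hyperplane arrangements to compute optimal schemes for a constant number of states and non-degenerate payoffs.

Optimizing over posteriors with small support is an idea of Cheng et al.~\cite{CCDEHT15}. They sample from a posterior, which yields additive guarantees under Lipschitz and noise-stability conditions. Xu~\cite{Xu20} extended this approach to a bi-criteria PTAS for monotone submodular objectives, in which the incentive constraints are relaxed. Our analysis does not sample. It combines Carath\'eodory's theorem with dual prices on the states, a standard tool in persuasion~\cite{DM19,DK24}.

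Our lower bound is related to finding a largest feasible subsystem of linear equations. This problem is hard to approximate within $n^{1-\varepsilon}$ for $n$ equations~\cite{FR06}, and its exact version is \classW-hard in the dimension~\cite{GKRW09}. The bound in~\cite{HKT25} is derived from \textsc{Independent Set}, following~\cite{CCDEHT15}. For that problem, the strongest known bound under a quasi-polynomial assumption is $n/2^{(\log n)^{3/4+\varepsilon}}$~\cite{KP06}. Recent papers use algebraic encodings to show that parameterized \textsc{Clique} is \classW-hard to approximate within $\kappa^{1-\varepsilon}$~\cite{Sub26}, and that it has no non-trivial fixed-parameter approximation under a stronger hypothesis~\cite{Note26}. We start from the exact problem and need none of these results.

Several ingredients of our reduction are classical. Testing a pair $(\vecv,\vecv\vecv^\top)$ through linear forms goes back to Arora et al.~\cite{ALMSS98}, and Bhattiprolu et al.~\cite{BGLR25} use rank-one tests to create gaps without PCPs. Our evaluation points combine a $B_4$-sequence in the spirit of Bose and Chowla~\cite{BC62} with Erd\H{o}s' idea of reducing a curve modulo a prime (see~\cite{Roth51}). What we add is a rank-one test in which each agent checks a single real number against a polynomial-size list, and whose soundness does not depend on the number of agents.

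\section{Model and Preliminaries}
\label{sec:model}

We use the model of~\cite{HKT25} and write $[n]=\{1,\ldots,n\}$. There are agents $V=[n]$, a stochastic influence matrix $\matA$, and a diagonal matrix $\matLambda$ of susceptibilities $\lambda_u\in[0,1]$. Given preconceptions $\mathbf{s}\in[0,1]^n$, public opinions start at $\mathbf{s}$ and evolve by
\[
\mathbf{z}\;\leftarrow\;(\matI-\matLambda)\mathbf{s}+\matLambda\matA\mathbf{z}\,.
\]
We assume that $\matLambda\matA$ has spectral radius below $1$, so the process converges to $(\matI-\matLambda\matA)^{-1}(\matI-\matLambda)\mathbf{s}$.

There is a set $\Theta$ of $m$ states with a prior $\vecq$ of full support. Column $\theta$ of $\matS\in[0,1]^{n\times m}$ contains the preconceptions in state $\theta$. The \emph{full revelation matrix} is
\[
\matZ=(\matI-\matLambda\matA)^{-1}(\matI-\matLambda)\matS\,.
\]
It can be computed in polynomial time. Its entries lie in $[0,1]$, since each update takes convex combinations. The \emph{rank} of the game is $d=\operatorname{rank}(\matZ)$. Note that $d\le\operatorname{rank}(\matS)\le\min\{n,m\}$.

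The sender $\calS$ commits to a \emph{signaling scheme}, observes the state and sends a public signal $\sigma$. Let $\pi_\sigma$ be the probability of $\sigma$, and let $\vecp_\sigma$ be the resulting posterior in the simplex $\calP$ of distributions over $\Theta$. Then $\vecq=\sum_\sigma\pi_\sigma\vecp_\sigma$. Conversely, every such convex decomposition of $\vecq$ is implemented by sending $\sigma$ in state $\theta$ with probability $\pi_\sigma p_{\sigma,\theta}/q_\theta$. We therefore identify schemes with decompositions of the prior. Under posterior $\vecp$, the agents use preconceptions $\matS\vecp$ and reach the equilibrium $\matZ\vecp$.

\paragraph{Range-Based Objectives.}
Agent $u$ has a finite set $D_u$ of \emph{ranges} $[a,b]\subseteq[0,1]$, where $a=b$ is allowed. Let $D$ be the disjoint union of the sets $D_u$, and let $k=|D|$. A posterior $\vecp$ \emph{hits} the range $[a,b]\in D_u$ if $(\matZ\vecp)_u\in[a,b]$. We denote the set of ranges hit by $T(\vecp)$.

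A \emph{range-based objective} is given by a monotone function $g:2^D\to\RR_{\ge0}$. We write $F(\vecp)=g(T(\vecp))$. The value of a scheme is $\sum_\sigma\pi_\sigma F(\vecp_\sigma)$, and $\OPT$ is the optimal value. A \emph{$\rho$-approximation} is a scheme of value at least $\OPT/\rho$. The objective is \emph{subadditive} if $g(T\cup T')\le g(T)+g(T')$ for all $T,T'$. The basic example is $f_{na}$, which counts the agents for which at least one range is hit.

A range $[a,b]$ is \emph{one-sided} if $a=0$ or $b=1$, and \emph{two-sided} otherwise. For $w\in(0,1]$, we call it \emph{$w$-wide} if it is one-sided or $b-a\ge w$. Thus, the $1$-wide ranges are exactly the one-sided ones.

All input numbers are rational, and $L$ denotes the encoding length of the game. We access $g$ through a value oracle whose answers have polynomial length. Schemes are output explicitly, so their value can be computed in time polynomial in their size and $L$.

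\paragraph{Preliminaries.}
A posterior is \emph{$s$-sparse} if its support contains at most $s$ states. A scheme is $s$-sparse if all its posteriors are. We can find the best such scheme together with a dual certificate.

\begin{lemma}
\label{lem:LP}
For every $s\ge1$, a best $s$-sparse scheme can be computed in time $L^{O(s)}$. Moreover, there is a vector $\vecy\in\RR^\Theta$ such that this scheme has value $\vecy^\top\vecq$, and $F(\vecp)\le\vecy^\top\vecp$ for every $s$-sparse posterior $\vecp$.
\end{lemma}

\begin{proof}
An \emph{endpoint equation} has the form $(\matZ\vecp)_u=\alpha$, where $\alpha$ is an endpoint of a range in $D_u$. There are at most $2k$ of them. Call a posterior \emph{basic} if, for some $I\subseteq\Theta$ with $|I|\le s$, it is the unique solution of a system consisting of $\sum_\theta p_\theta=1$, the equations $p_\theta=0$ for $\theta\notin I$, and $|I|-1$ endpoint equations. The set $\calB$ of basic posteriors can be listed in time $L^{O(s)}$, and it contains all unit vectors. Hence, the LP
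\begin{equation}
\label{eq:LP}
\begin{array}{lrcll}
\text{Max.} & \displaystyle\sum_{\vecb\in\calB}\pi_{\vecb}\,F(\vecb)\\[0.4cm]
\text{s.t.} & \displaystyle\sum_{\vecb\in\calB}\pi_{\vecb}\,\vecb &=& \vecq\\
 & \pi_{\vecb} &\ge& 0 & \text{for all }\vecb\in\calB
\end{array}
\end{equation}
is feasible. Its constraints imply $\sum_{\vecb}\pi_{\vecb}=1$, so it is bounded and its solutions are $s$-sparse schemes. By LP duality, there is a vector $\vecy$ such that $\vecy^\top\vecq$ is the optimum of~\eqref{eq:LP} and $\vecy^\top\vecb\ge F(\vecb)$ for all $\vecb\in\calB$.

Now let $\vecp$ be $s$-sparse. The posteriors $\vecp'$ with $\operatorname{supp}(\vecp')\subseteq\operatorname{supp}(\vecp)$ and $T(\vecp')\supseteq T(\vecp)$ form a polytope that contains $\vecp$. Each vertex $\vecb$ of this polytope is determined by its tight constraints, so it is basic with $I=\operatorname{supp}(\vecb)$. By monotonicity, it satisfies $\vecy^\top\vecb\ge F(\vecb)\ge F(\vecp)$. Since $\vecp$ is a convex combination of the vertices, $\vecy^\top\vecp\ge F(\vecp)$. Averaging over signals shows that no $s$-sparse scheme has value above $\vecy^\top\vecq$.
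\end{proof}

\section{Sparse Schemes}
\label{sec:sparse}

In this section, we compare the best sparse scheme with the optimum. The algorithm simply solves LP~\eqref{eq:LP}. It does not need to know $d$ or $w$.

\begin{theorem}
\label{thm:sparse}
For every integer $t\ge1$, a best $4t$-sparse scheme can be computed in time $L^{O(t)}$. It has the following properties.
\begin{enumerate}
\item[(a)] If $t>d$, it is optimal for every range-based objective.
\item[(b)] If the objective is subadditive, it is a $\lceil n/t\rceil$-approximation.
\item[(c)] If the objective is subadditive and all ranges are $w$-wide, it is a $(1+\lfloor d/t\rfloor\lceil1/w\rceil)$-approximation. In particular, if all ranges are one-sided, it is a $\lceil(d+1)/t\rceil$-approximation.
\end{enumerate}
\end{theorem}

Part (a) is the constant-rank theorem of~\cite{HKT25}, and part (b) also follows by applying their argument to groups of $t$ agents. The new guarantee is part (c). To prove it, we interpret $\vecy^\top\vecp$ as the price of $\vecp$. We show that every range hit by $\vecp$ is also hit by one of a few sparse posteriors with the same price.

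\begin{proof}
Apply Lemma~\ref{lem:LP} with $s=4t$. For a posterior $\vecp$, let
\[
\calQ=\{\vecp'\in\calP\mid\vecy^\top\vecp'=\vecy^\top\vecp\}\,.
\]
A \emph{cover} of $\vecp$ is a non-empty set $C\subseteq\calQ$ of $4t$-sparse posteriors with $T(\vecp)\subseteq\bigcup_{\vecp'\in C}T(\vecp')$. Suppose every posterior has a cover of size at most $\rho$. The price of each $\vecp'\in C$ is at least $F(\vecp')\ge0$. Monotonicity and subadditivity therefore give
\[
F(\vecp)\;\le\;\sum_{\vecp'\in C}F(\vecp')\;\le\;\sum_{\vecp'\in C}\vecy^\top\vecp'\;\le\;\rho\,\vecy^\top\vecp\,.
\]
For $\rho=1$, monotonicity alone suffices. Averaging over the signals of an arbitrary scheme yields $\OPT\le\rho\,\vecy^\top\vecq$, so our scheme is a $\rho$-approximation. It remains to construct small covers.

For (b), split $V$ into $\lceil n/t\rceil$ groups of at most $t$ agents. For a group $V'$, consider the posteriors $\vecp'\in\calQ$ with $(\matZ\vecp')_u=(\matZ\vecp)_u$ for all $u\in V'$. They form a non-empty polytope described by non-negativity and at most $t+2$ equations. Its vertices are thus $(t+2)$-sparse, and $t+2\le4t$. One vertex per group gives a cover.

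For (a) and (c), observe that $\calQ$ is described by non-negativity and two equations, so its vertices are $2$-sparse. The vector $\matZ\vecp$ lies in the convex hull of their images under $\matZ$. These images lie in the $d$-dimensional column space of $\matZ$. By Carath\'eodory's theorem, $\matZ\vecp$ is a convex combination, with positive weights, of the images of at most $d+1$ vertices. Split these vertices into
\[
h\;\le\;\lceil(d+1)/t\rceil\;=\;1+\lfloor d/t\rfloor
\]
non-empty groups of size at most $t$, and let $\bar\vecp_j$ be the weighted average of group $j$. Then $\bar\vecp_j\in\calQ$ is $2t$-sparse, and
\begin{equation}
\label{eq:hull}
\matZ\vecp\in\operatorname{conv}\{\matZ\bar\vecp_1,\ldots,\matZ\bar\vecp_h\}\,.
\end{equation}
If $t>d$, then $h=1$ and $\matZ\bar\vecp_1=\matZ\vecp$. Hence, $\{\bar\vecp_1\}$ is a cover, which proves (a).

For (c), connect $\bar\vecp_1,\ldots,\bar\vecp_h$ by a path of $h-1$ line segments. Divide each segment into $\lceil1/w\rceil$ pieces of equal length, and let $C$ consist of $\bar\vecp_1,\ldots,\bar\vecp_h$ and the division points. Then $|C|\le1+(h-1)\lceil1/w\rceil$, and all members of $C$ are $4t$-sparse and lie in $\calQ$. Since opinions lie in $[0,1]$, the opinion of each agent changes by at most $w$ between consecutive members of $C$.

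Let $[a,b]\in D_u$ be hit by $\vecp$. By~\eqref{eq:hull}, some member of $C$ gives $u$ an opinion of at least $a$, and some member gives $u$ an opinion of at most $b$. If $b=1$, the former hits the range. If $a=0$, the latter does. Otherwise $b-a\ge w$. If no member of $C$ hit the range, then two consecutive members would give $u$ an opinion below $a$ and an opinion above $b$. These opinions would differ by more than $w$, a contradiction. Hence, $C$ is a cover.
\end{proof}

\begin{example} \rm
For one-sided ranges, the analysis is tight up to a constant factor. Take $n$ equally likely states, $\matZ=\matI$, and $D_u=\{[1/n,1]\}$ for every agent. The rank is $d=n$. Revealing nothing puts all $n$ agents into their ranges. Under a $4t$-sparse posterior, at most $4t$ agents have a positive opinion. For $f_{na}$, every $4t$-sparse scheme thus loses a factor of at least $d/(4t)$. \hfill$\blacksquare$
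\end{example}

Other algorithms cannot do much better. The \classNP-hardness of an $n^{1-\varepsilon}$-approximation in~\cite[Theorem~5]{HKT25} uses only the range $[1/2,1]$. Since $d\le n$, it also rules out ratio $d^{1-\varepsilon}$ for one-sided ranges, unless $\textsf{P}=\classNP$.

\section{Arbitrary Ranges}
\label{sec:general}

We now show that part (b) of Theorem~\ref{thm:sparse} is best possible, and that part (c) needs a restriction on the ranges. Throughout this section the objective is $f_{na}$. In our instances the ranges of each agent are disjoint, so this is the additive objective $g(T)=|T|$.

\begin{theorem}
\label{thm:gap}
Given a simple graph $H$ with $N\ge1$ vertices and integers $\kappa,n\ge2$, one can construct, in deterministic time polynomial in $N$, $\kappa$ and $n$, an FJ signaling game with $n$ agents and rank at most $7\kappa^2$ such that the following holds.
\begin{enumerate}
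\item[(a)] If $H$ has a clique of size $\kappa$, there is a scheme that puts all agents into their ranges with probability at least $1-1/n$. In particular, $\OPT\ge n-1$.
\item[(b)] Otherwise, every posterior puts fewer than $K=(24\kappa)^4$ agents into their ranges. In particular, $\OPT<K$.
\end{enumerate}
All agents have the same set of ranges, and each range is a single point.
\end{theorem}

In the construction, each posterior defines a quadratic polynomial in $r=3\kappa$ variables. Up to scaling, the opinion of agent $u$ is the value of this polynomial at a point $\vecc_u$. We choose the ranges such that any $K$ agents in their ranges certify that the polynomial is, up to an affine change of its values, a perfect square. We choose the states such that perfect squares correspond to cliques. Note that $r\ge6$ and $K=(8r)^4$.

\subsection{A Rank-One Test}

The points $\vecc_u$ must be in general position. They must also have small coordinates, since their size determines the number of ranges.

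\begin{lemma}
\label{lem:points}
In time polynomial in $r$ and $n$, one can compute points $\vecc_1,\ldots,\vecc_n\in[2n]^r$ such that no non-zero real polynomial of degree at most $4$ vanishes at $\vecc_u$ for $K$ distinct agents $u$.
\end{lemma}

\begin{proof}
Choose primes $\ell\in(r,2r]$ and $\ell'\in(n,2n]$. For $i\in[r]$, define
\[
e_i=\sum_{j=1}^4\,(i^j\bmod\ell)\,(4\ell)^{j-1}\,.
\]
The substitution $X_i\mapsto\xi^{e_i}$ maps a monomial $X_{i_1}\cdots X_{i_s}$ of degree $s\le4$ to the power of $\xi$ with exponent $e_{i_1}+\dots+e_{i_s}$. In base $4\ell$, this sum has no carries. Hence, it is less than $(4\ell)^4\le K$, and its digits determine the first four power sums of $i_1,\ldots,i_s$ modulo $\ell$. Pad these indices with zeros to obtain a multiset of four elements of $\FF_\ell$. Since $\ell>4$, Newton's identities recover its elementary symmetric functions, and thus the multiset itself. The numbers $1,\ldots,r$ are distinct and non-zero in $\FF_\ell$. Consequently, distinct monomials of degree at most $4$ receive distinct exponents.

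Set $c_{u,i}=u^{e_i}\bmod\ell'$, which lies in $[2n]$. Suppose a non-zero real polynomial of degree at most $4$ vanishes at $\vecc_u$ for all $u$ in a set $U$ of size $K$. This is a homogeneous linear system with integer entries for its coefficients. Hence, there is also such a polynomial whose coefficients are integers with greatest common divisor $1$. Reduce it modulo $\ell'$ and substitute $X_i\mapsto\xi^{e_i}$. The result is a non-zero polynomial in $\FF_{\ell'}[\xi]$ of degree less than $K$. It has the $K$ distinct roots $u\in U$, a contradiction.
\end{proof}

Let $\Delta=\binom{r+2}{2}$ be the number of monomials of degree at most $2$. For $\kappa\ge2$ we have $\Delta\le7\kappa^2$. Define
\[
R=6\kappa nN^2,\qquad B=2R\,(\Delta+1)!\,(2n)^{2\Delta}+1,\qquad
\Omega=\{2\alpha+B\alpha^2\mid\alpha\in\ZZ,\ |\alpha|\le R\}\,.
\]
The list $\Omega$ has polynomially many elements, each of polynomial bit length. For $\vecv\in\RR^r$ and a symmetric matrix $\matM\in\RR^{r\times r}$, consider the polynomial
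\[
G_{\vecv,\matM}(X)=2\,\vecv^\top X+B\,X^\top\matM X
\]
in the variables $X=(X_1,\ldots,X_r)^\top$.

\begin{lemma}
\label{lem:test}
\begin{enumerate}
\item[(a)] If $\vecv\in\ZZ^r$, $\|\vecv\|_1\le3\kappa N^2$ and $\matM=\vecv\vecv^\top$, then $G_{\vecv,\matM}(\vecc_u)\in\Omega$ for all $u\in V$.
\item[(b)] For arbitrary real $\vecv$ and symmetric $\matM$, if $G_{\vecv,\matM}(\vecc_u)\in\Omega$ for at least $K$ agents $u$, then $\matM=\vecv\vecv^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G=G_{\vecv,\matM}$. For (a), the number $\alpha=\vecv^\top\vecc_u$ is an integer with $|\alpha|\le2n\|\vecv\|_1\le R$, and $G(\vecc_u)=2\alpha+B\alpha^2$.

For (b), let $U$ be a set of $K$ agents with $G(\vecc_u)=2\alpha_u+B\alpha_u^2$ for integers $|\alpha_u|\le R$. We first show that both $(\alpha_u)_{u\in U}$ and $(\alpha_u^2)_{u\in U}$ are interpolated by polynomials of degree at most $2$.

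Let $\matC$ be the $(K\times\Delta)$-matrix whose row $u\in U$ lists the values of all monomials of degree at most $2$ at $\vecc_u$. Its entries are integers of absolute value at most $(2n)^2$. By Lemma~\ref{lem:points}, it has rank $\Delta$. Fix a set $U_0$ of $\Delta$ independent rows. For each $u'\in U\setminus U_0$, Cramer's rule gives an integer vector $\gamma$ with $\gamma^\top\matC=0$ and $\gamma_{u'}\neq0$ that is supported on $U_0\cup\{u'\}$. Up to sign, its non-zero entries are $(\Delta\times\Delta)$-minors of $\matC$. Therefore,
\[
\|\gamma\|_1\le(\Delta+1)!\,(2n)^{2\Delta}\,.
\]
These $K-\Delta$ vectors are linearly independent. Hence, a vector lies in the column space of $\matC$ if and only if it is orthogonal to all of them.

Since $G$ has degree at most $2$, each of these vectors $\gamma$ satisfies
\[
0=\sum_{u\in U}\gamma_uG(\vecc_u)=2\sum_{u\in U}\gamma_u\alpha_u+B\sum_{u\in U}\gamma_u\alpha_u^2\,.
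\]
The first term on the right has absolute value at most $2R\|\gamma\|_1<B$. The second is an integer multiple of $B$. Thus, both are zero. It follows that there are polynomials $P_1,P_2$ of degree at most $2$ with $P_1(\vecc_u)=\alpha_u$ and $P_2(\vecc_u)=\alpha_u^2$ for all $u\in U$.

The polynomials $P_1^2-P_2$ and $G-2P_1-BP_1^2$ have degree at most $4$ and vanish at $\vecc_u$ for all $u\in U$. By Lemma~\ref{lem:points}, both are zero. The first identity shows that $P_1$ has degree at most $1$. The second gives $1+BG=(1+BP_1)^2$. Since $G(0)=0$, one of the two polynomials $\pm(1+BP_1)$ has constant term $1$. Write it as $1+B\,\tilde\vecv^\top X$. Then
\[
1+2B\,\vecv^\top X+B^2\,X^\top\matM X\;=\;1+2B\,\tilde\vecv^\top X+B^2\,(\tilde\vecv^\top X)^2\,.
\]
Comparing linear terms yields $\tilde\vecv=\vecv$. Comparing quadratic terms yields $\matM=\vecv\vecv^\top$, because both matrices are symmetric.
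\end{proof}

\subsection{Encoding Cliques}

Let $[N]$ be the vertex set of $H$, and define $\psi(a)=(1,a,a^2)^\top$. We use a set $J$ of \emph{items}. It contains a vertex item $(i,a)$ for all $i\in[\kappa]$ and $a\in[N]$. It also contains an edge item $(i,j,a,b)$ for all $1\le i<j\le\kappa$ and all ordered pairs $(a,b)$ of adjacent vertices.

Divide the $r=3\kappa$ coordinates into $\kappa$ blocks of size three. For $\vecx\in\RR^J_{\ge0}$, define a vector $\vecv(\vecx)$ and a symmetric matrix $\matM(\vecx)$ block by block:
\begin{align*}
\vecv_i(\vecx)&=\Big(1,\ \sum_a a\,x_{i,a},\ \sum_a a^2x_{i,a}\Big)^\top,\\
\matM_{ii}(\vecx)&=\sum_a x_{i,a}\,\psi(a)\psi(a)^\top,\\
\matM_{ij}(\vecx)=\matM_{ji}(\vecx)^\top&=\sum_{(a,b)}x_{i,j,a,b}\,\psi(a)\psi(b)^\top\qquad\text{for }i<j\,.
\end{align*}
Both $\vecv(\vecx)$ and $\matM(\vecx)$ are affine in $\vecx$.

\begin{lemma}
\label{lem:clique}
\begin{enumerate}
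\item[(a)] If $H$ has a clique of size $\kappa$, there is $\vecx\in\{0,1\}^J$ such that $\vecv(\vecx)$ is integral, $\|\vecv(\vecx)\|_1\le3\kappa N^2$, and $\matM(\vecx)=\vecv(\vecx)\vecv(\vecx)^\top$.
\item[(b)] If $\matM(\vecx)=\vecv(\vecx)\vecv(\vecx)^\top$ for some $\vecx\in\RR^J_{\ge0}$, then $H$ has a clique of size $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $a_1,\ldots,a_\kappa$ form a clique. Set $x_{i,a_i}=1$ and $x_{i,j,a_i,a_j}=1$ for all $i$ and all $i<j$, and set all other entries to $0$. Then $\vecv_i=\psi(a_i)$ and $\matM_{ij}=\psi(a_i)\psi(a_j)^\top$ for all $i,j\in[\kappa]$.

For (b), consider the identity $\matM_{ii}=\vecv_i\vecv_i^\top$. Its first two diagonal entries read
\[
\sum_a x_{i,a}=1\qquad\text{and}\qquad\sum_a a^2x_{i,a}=\Big(\sum_a a\,x_{i,a}\Big)^2.
\]
Thus, $(x_{i,a})_a$ is a distribution with variance zero. It is concentrated on a single vertex $a_i$, and $\vecv_i=\psi(a_i)$. For $i<j$, the first column and the first row of $\matM_{ij}=\psi(a_i)\psi(a_j)^\top$ give
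\[
\sum_{(a,b)}x_{i,j,a,b}\,\psi(a)=\psi(a_i)\qquad\text{and}\qquad\sum_{(a,b)}x_{i,j,a,b}\,\psi(b)=\psi(a_j)\,.
\]
Hence, $(x_{i,j,a,b})_{(a,b)}$ is a distribution over pairs of adjacent vertices. Its two coordinates have means $a_i$ and $a_j$ and variance zero. Therefore, $a_i$ and $a_j$ are adjacent. Since $H$ has no loops, $a_1,\ldots,a_\kappa$ are distinct and form a clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The states are $\Theta=J\cup\{\theta_0\}$. Each item has prior probability $\eta=1/(n|J|)$, and $\theta_0$ has probability $1-1/n$. For a posterior $\vecp$, let
\[
\vecx(\vecp)=(p_\theta/\eta)_{\theta\in J}\qquad\text{and}\qquad G_{\vecp}=G_{\vecv(\vecx(\vecp)),\,\matM(\vecx(\vecp))}\,.
\]
The polynomial $G_{\vecp}$ is affine in $\vecp$. Thus, $G_{\vecp}=\sum_\theta p_\theta G_\theta$, where $G_\theta$ is the polynomial of the posterior concentrated on $\theta$. Each $G_\theta$ has integer coefficients of polynomial bit length.

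Let $\Gamma$ be the largest absolute value among the numbers $G_\theta(\vecc_u)$ and the elements of $\Omega$. We set $\lambda_u=0$ for all agents, so $\matZ=\matS$ for any network. The preconceptions and ranges are
\[
s_{u,\theta}=\frac12+\frac{G_\theta(\vecc_u)}{2\Gamma}\qquad\text{and}\qquad
D_u=\left\{\left[\frac12+\frac{\omega}{2\Gamma},\ \frac12+\frac{\omega}{2\Gamma}\right]\ \middle|\ \omega\in\Omega\right\}.
\]
The construction takes polynomial time. Every column of $\matS$ lists the values of a polynomial of degree at most $2$ at $\vecc_1,\ldots,\vecc_n$. Hence, the rank is at most $\Delta\le7\kappa^2$. Posterior $\vecp$ puts agent $u$ into one of its ranges if and only if $G_{\vecp}(\vecc_u)\in\Omega$.

Suppose $H$ has a clique of size $\kappa$, and take $\vecx$ from Lemma~\ref{lem:clique}(a). Define a posterior $\vecp^*$ by $p^*_\theta=\eta x_\theta$ for $\theta\in J$, with the remaining probability on $\theta_0$. Then $\vecx(\vecp^*)=\vecx$, and by Lemma~\ref{lem:test}(a) all agents are in their ranges. Moreover, $(1-1/n)\,\vecp^*\le\vecq$ in every coordinate. Hence, $\vecq=(1-1/n)\,\vecp^*+(1/n)\,\vecp'$ for some posterior $\vecp'$. This scheme proves (a).

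Conversely, suppose some posterior $\vecp$ puts at least $K$ agents into their ranges. By Lemma~\ref{lem:test}(b), the vector $\vecx=\vecx(\vecp)$ satisfies $\matM(\vecx)=\vecv(\vecx)\vecv(\vecx)^\top$. By Lemma~\ref{lem:clique}(b), $H$ has a clique of size $\kappa$. This proves (b).
\end{proof}

\subsection{Inapproximability}

Recall that \textsc{Clique} is \classNP-complete, and that it is \classW-complete with parameter $\kappa$~\cite{DF95}. All algorithms below are deterministic, and logarithms have base $2$.

\begin{corollary}
\label{cor:hard}
For maximizing $f_{na}$ with arbitrary ranges, the following holds.
\begin{enumerate}
\item[(a)] Let $\rho,h$ be computable functions from pairs of non-negative integers to positive rationals, with $\rho(n,d)=o(n)$ for every fixed $d$. Unless $\classFPT=\classW$, no algorithm computes a $\rho(n,d)$-approximation in time $h(n,d)\cdot L^{O(1)}$.
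\item[(b)] Unless every problem in \classNP{} can be solved in quasi-polynomial time, no polynomial-time algorithm computes an $n/2^{(\log n)^\varepsilon}$-approximation, for any constant $\varepsilon>0$.
\item[(c)] For every constant $\varepsilon\in(0,1)$, it is \classNP-hard to distinguish $\OPT\ge n-1$ from $\OPT<n^\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $(H,\kappa)$ be an instance of \textsc{Clique} with $2\le\kappa\le N$, and apply Theorem~\ref{thm:gap}. If the approximation ratio on the resulting game is at most $(n-1)/K$, then the computed scheme has value at least $K$ if and only if $H$ has a clique of size $\kappa$. It remains to choose $n$.

For (a), search for the smallest $n\ge2$ such that $\rho(n,d)\le(n-1)/K$ for all $d\le7\kappa^2$. This number exists and is a computable function of $\kappa$. We thus decide \textsc{Clique} in time $h'(\kappa)\cdot N^{O(1)}$ for a computable function $h'$.

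For (b), let $n=2^{\lceil(\log 2K)^{1/\varepsilon}\rceil}$. Then $n/2^{(\log n)^\varepsilon}\le n/(2K)\le(n-1)/K$. Since $K\le(24N)^4$, the whole procedure runs in time $2^{O((\log N)^{\max\{1,1/\varepsilon\}})}$.

For (c), let $n=K^{\lceil1/\varepsilon\rceil}$. The reduction runs in polynomial time, and $K\le n^\varepsilon$.
\end{proof}

Part (a) covers every computable ratio $o(n)$ as well as every computable ratio that depends only on the rank. Together with Theorem~\ref{thm:sparse}(b), it determines the approximability of subadditive range-based objectives in terms of $n$, assuming $\classFPT\neq\classW$. Ratio $\lceil n/t\rceil$ is achievable in polynomial time for every constant $t$, and no computable ratio $o(n)$ is.

\section{Extensions}
\label{sec:extensions}

We close with two remarks on the role of the ranges. First, narrow ranges are harmless as long as the agents that hold them span a space of constant dimension. For example, a constant number of agents may have arbitrary ranges.

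\begin{corollary}
Suppose the rows of $\matZ$ indexed by a given set $V'\subseteq V$ have rank $d'$, and all ranges of the agents outside $V'$ are $w$-wide. For every subadditive range-based objective and every $t\ge1$, a $(1+\lfloor d/t\rfloor\lceil1/w\rceil)$-approximation can be computed in time $L^{O(t(d'+1))}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:LP} with $s=2t(d'+2)$, and follow the proof of Theorem~\ref{thm:sparse}(c). Add to the definition of $\calQ$ the equations $(\matZ\vecp')_u=(\matZ\vecp)_u$ for all $u\in V'$. The vertices of $\calQ$ are now $(d'+2)$-sparse, so the members of $C$ are $s$-sparse. All of them give the agents in $V'$ the same opinions as $\vecp$. The ranges of the other agents are covered as before.
\end{proof}

Second, Corollary~\ref{cor:hard}(a) needs an unbounded number of ranges per agent. Suppose every agent has $O(1)$ ranges, and split $V$ into groups of at most $\lceil\log n\rceil$ agents. The ranges of one group have only $n^{O(1)}$ subsets. By~\cite[Theorem~3]{HKT25}, an optimal scheme can be computed in time polynomial in the input size and the number of subsets with non-zero value. We can therefore optimize for each group separately. For a subadditive objective, the best of these schemes is an $O(n/\log n)$-approximation.

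We leave open the exact approximability with a constant number of ranges per agent. We also do not know whether one-sided ranges admit an $o(d)$-approximation in polynomial time.

\end{document}
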